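# Knowledge and Time for Any Number of Agents: Completeness and Decidability in a Monodic First-Order Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

We study logics of knowledge and linear time whose quantifiers range over the agents, so that one formula specifies systems of every size. We work without equality or constants, in the *monodic* fragment: each modal subformula has at most one free variable, counting the variable that names the knower. For all eight combinations of *perfect recall*, *no learning* and *synchronicity*, we prove that the propositional axioms, first-order logic and the Barcan formula for "next" form a complete calculus. For monodic formulas that are monadic or have two variables, validity is decidable, and so is validity for *every finite number of agents*. The latter is a boundedness problem, which we solve by means of regular cost functions. In contrast, checking a given synchronous perfect-recall protocol against such a formula for every finite number of agents is undecidable.

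## 1. Introduction

Temporal-epistemic logic is usually set up for a fixed list of agents, whereas protocols are usually designed for any number of them. Consider the requirement that no process decides until it knows that some process has made a proposal. This is one statement, but it becomes a different propositional formula for each size of the system. The propositional theory determines its consequences one size at a time. It gives no method for finding those that hold at all sizes.

Quantification over agents is the natural remedy. It is hardest to handle when knowledge interacts with time, as it does for agents who remember their observations. In this article we axiomatise such interactions in a monodic first-order language. For the monadic and two-variable parts of this language, we show how to decide whether a formula is valid for all finite populations at once.

### 1.1 State of the Art

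For a fixed set of agents, Halpern and Vardi (1989) studied the complexity of the propositional logics of perfect recall and no learning, and Halpern, van der Meyden, and Vardi (2004) axiomatised them. For first-order temporal logic without knowledge, Hodkinson, Wolter, and Zakharyaschev (2000) proved monodic fragments decidable over arbitrary and over finite domains. Wolter and Zakharyaschev (2002) axiomatised the monodic validities. Recent work in this tradition treats non-rigid terms (Artale et al., 2025) and fusions, where the modalities do not interact (Kontchakov, Shkatov, & Wolter, 2026).

Our starting point is the article of Belardinelli and Lomuscio (2012), who ask whether the propositional interaction axioms remain complete under monodic quantification. As a proof device they introduce *monodic friendly* models, in which an indistinguishability relation $\sim_{i,a}$ depends on an individual $a$. Their Lemma 2 and Corollary 2 pass from these models to first-order systems whose relations do not depend on individuals. We have not been able to verify that passage. We do not use it, and we make no completeness or decidability claim about the latter systems. Instead we take monodic friendly models as the intended semantics, and read $a$ as the agent who knows.

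This reading belongs to term-modal logic (Fitting, Thalmann, & Voronkov, 2001). Decidable monodic and two-variable term-modal logics are known (Padmanabha & Ramanujam, 2019a, 2019b), as are dynamic extensions (Liberman, Achen, & Rendsvig, 2020). These do not combine "until" with perfect recall or no learning. Kouvaros and Lomuscio (2016) verify systems with arbitrarily many agents whose knowledge is determined by a finite local state. We know of no earlier completeness or decidability theorem for quantification over agents together with the interactions of Halpern et al. (2004).

### 1.2 The Present Contribution

The following results concern monodic formulas without equality, constants or common knowledge. The first three hold for every combination of perfect recall, no learning and synchronicity.

1. The propositional axioms lift to a complete first-order calculus (Theorem 2). Predicates may have any arity, and quantifiers may reach into both temporal and epistemic operators.
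2. For monadic and for two-variable formulas, validity is decidable (Theorem 3).
3. For the same formulas, validity over all finite populations is decidable. When it fails, the least size of a counterexample is computable (Theorem 4).
4. For synchronous perfect-recall protocols and specifications in these fragments, model checking is decidable on a countably infinite population and undecidable over all finite populations (Theorem 5).

The third result needs more than a finite-domain version of the second. With perfect recall, each run may need only finitely many agents while no finite number suffices for all runs. We must therefore decide whether a uniform bound exists. The main tools are a covering lemma for cost functions (Lemma 7) and a game that captures perfect recall (Section 5.4). Cost functions were applied to a different population problem by Colcombet, Fijalkow, and Ohlmann (2021).

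#### 1.2.1 Structure of the Paper

Section 2 gives the syntax and semantics. Section 3 presents the calculi and states the main theorems. Section 4 proves completeness and decidability, Section 5 treats finite populations, and Section 6 treats model checking. Section 7 concludes.

## 2. Temporal-Epistemic Logics with Quantification over Agents

### 2.1 The Languages

Fix $m\geq 1$. Each individual has $m$ knowledge operators. For $m=1$ the individuals are simply the agents. For larger $m$ an individual can be viewed as a site that hosts $m$ processes.

**Definition 1.** *The formulas of $\mathcal L_m$ are given by*
$$\psi::=P(x_1,\dots,x_k)\mid\neg\psi\mid\psi\to\psi\mid\forall x\psi\mid\bigcirc\psi\mid\psi\,\mathcal U\,\psi\mid K_i^x\psi,$$
*where $k\ge 0$ and $1\le i\le m$. The variable $x$ is free in $K_i^x\psi$.*

The other connectives, $\exists$, $F$ and $G$ are defined as usual, and $\bar K_i^x$ abbreviates $\neg K_i^x\neg$. We omit $i$ when $m=1$. Formulas that differ only in their bound variables are identified. We write $\psi[y/x]$ for the result of replacing free $y$ by $x$.

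### 2.2 Population Systems

**Definition 2.** *A population system is a tuple $\mathcal M=\langle R,D,\{\sim_{i,a}\},I\rangle$. Here $R$ is a non-empty set of runs and $D$ is a non-empty set, the population. A point is a pair $(r,n)\in R\times\mathbb N$. For $1\le i\le m$ and $a\in D$, $\sim_{i,a}$ is an equivalence relation on points. At each point, $I$ interprets the predicates as relations on $D$.*

Under an assignment $\sigma$, atoms, connectives and quantifiers have their classical meaning at each point. The remaining clauses are:

- $(r,n)\models^\sigma\bigcirc\psi$ iff $(r,n+1)\models^\sigma\psi$.
- $(r,n)\models^\sigma\psi\,\mathcal U\chi$ iff there is $n'\ge n$ with $(r,n')\models^\sigma\chi$ and $(r,k)\models^\sigma\psi$ for $n\le k<n'$.
- $(r,n)\models^\sigma K_i^x\psi$ iff $(r',n')\models^\sigma\psi$ whenever $(r,n)\sim_{i,\sigma(x)}(r',n')$.

A formula is *valid* on a class if it holds at all points of all its members under all assignments.

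**Definition 3.** *An equivalence relation $\sim$ on points has one of the following properties if the stated condition holds whenever $(r,n)\sim(r',n')$.*

- *Synchronicity (sync): $n=n'$.*
- *Perfect recall (pr): if $n>0$, then $(r,n-1)\sim(r',n')$, or some $k<n'$ has $(r,n-1)\sim(r',k)$ and $(r,n)\sim(r',k')$ for $k<k'\le n'$.*
- *No learning (nl): $(r,n+1)\sim(r',n')$, or some $k>n'$ has $(r,n+1)\sim(r',k)$ and $(r,n)\sim(r',k')$ for $n'\le k'<k$.*

*For $X\subseteq\{pr,nl,sync\}$, the class $\mathcal{PS}^X_m$ consists of the systems in which every $\sim_{i,a}$ has the properties in $X$.*

Under perfect recall, the sequences of equivalence classes visited up to two equivalent points agree once consecutive repetitions are removed. Under no learning, the same holds for the sequences visited from those points onwards (Halpern et al., 2004, Lemmas 2.2 and 2.3). In synchronous systems there are no repetitions to remove.

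**Remark 1.** A sentence that is satisfiable in $\mathcal{PS}^X_m$ with population $D$ is satisfiable there with any larger population $D'$. Choose a surjection $\pi:D'\to D$, pull the predicates back along $\pi$, and give $a$ the relations of $\pi(a)$. Truth is preserved, by induction on formulas.

### 2.3 The Monodic Fragment

**Definition 4.** *A formula is monodic if each subformula $\bigcirc\psi$, $\psi\,\mathcal U\chi$ or $K_i^x\psi$ has at most one free variable. It is tame if it is monodic and either all its predicates have arity at most one, or it uses at most two variables.*

For example, these specifications are tame:
$$\forall x\,G\big(\mathit{Decide}(x)\to K^x\exists y\,\mathit{Proposed}(y)\big),$$
$$\forall x\,G\big(\mathit{Request}(x)\to F K^x\forall y(\mathit{Link}(x,y)\to K^y\mathit{Locked}(y))\big).$$
The formula $K^x\mathit{Faulty}(y)$ is not monodic.

Population systems are the monodic friendly models of Belardinelli and Lomuscio (2012), presented on points. Their $K_i\psi[y]$ is our $K_i^y\psi$. For a sentence $\psi$, their $K_i\psi$ is our $\forall xK_i^x\psi$.

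**Remark 2.** Translate propositional formulas by $p\mapsto P(x)$ and $K_i\mapsto K_i^x$. A formula is satisfiable in the propositional class given by $X$ iff its translation is satisfiable in $\mathcal{PS}^X_m$, and then one individual suffices.

**Example 1.** Over $\mathcal{PS}_1^{pr,sync}$, consider
$$\exists x\Big(K^xG(\bigcirc p\to p)\wedge K^xG\big(p\to\exists y(Q(y)\wedge\bigcirc G\neg Q(y))\big)\wedge G\bar K^xp\Big).$$
After $l$ steps, $x$ considers possible a run in which $p$ has held at $l+1$ consecutive times. At each of these times some agent satisfies $Q$ for the last time. So the population is infinite.

To satisfy the sentence, take $D=\mathbb N$ and let all points with the same time be indistinguishable. For each $l$ take a run in which $p$ and $Q(n)$ hold at each time $n\le l$, and nothing else holds. Each single run distinguishes only finitely many agents.

## 3. Axiomatisations and Main Results

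**Definition 5.** *The calculus $TKT^X_m$ has the following schemes and rules, restricted to instances in which all formulas are monodic. Here $\Box$ is any operator $K_i^x$, and $\Diamond$ is its dual.*

| Group | Schemes and rules |
|---|---|
| First-order | tautologies and modus ponens |
| | $\forall x\psi\to\psi[x/y]$ |
| | from $\psi\to\chi$ infer $\psi\to\forall x\chi$, if $x$ is not free in $\psi$ |
| Temporal | distribution and necessitation for $\bigcirc$ |
| T1 | $\bigcirc\neg\psi\leftrightarrow\neg\bigcirc\psi$ |
| T2 | $\psi\,\mathcal U\chi\leftrightarrow\chi\vee(\psi\wedge\bigcirc(\psi\,\mathcal U\chi))$ |
| T3 | from $\theta\to\neg\chi\wedge\bigcirc\theta$ infer $\theta\to\neg(\psi\,\mathcal U\chi)$ |
| BF | $\forall x\bigcirc\psi\leftrightarrow\bigcirc\forall x\psi$ |
| Epistemic | K, T, 4, 5 and necessitation for $\Box$ |

*It also has the interaction axioms of Halpern et al. (2004) selected by $X$.*

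| Name | Included when | Scheme |
|---|---|---|
| PR | $pr\in X$, $sync\notin X$ | $\Box\theta\wedge\bigcirc(\Box\psi\wedge\neg\Box\chi)\to\Diamond(\Box\theta\,\mathcal U(\Box\psi\,\mathcal U\neg\chi))$ |
| PRS | $pr,sync\in X$ | $\Box\bigcirc\psi\to\bigcirc\Box\psi$ |
| NL | $nl\in X$, $sync\notin X$ | $(\Box\psi\,\mathcal U\,\Box\chi)\to\Box(\Box\psi\,\mathcal U\,\Box\chi)$ |
| NLS | $nl,sync\in X$ | $\bigcirc\Box\psi\to\Box\bigcirc\psi$ |

There is no Barcan formula for knowledge.

**Theorem 1** (Soundness). *Every theorem of $TKT^X_m$ is valid on $\mathcal{PS}^X_m$.*

**Proof.** The first-order postulates and BF are sound because the population is constant. Under a fixed assignment, $K_i^x$ is an ordinary knowledge operator whose relation has the properties in $X$. Soundness of the other postulates therefore follows from the propositional case (Halpern et al., 2004, Theorems 3.1 and 3.4–3.9). □

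The next three theorems hold for every $m\ge1$ and every $X\subseteq\{pr,nl,sync\}$. The algorithms are uniform in $m$.

**Theorem 2** (Completeness). *Every monodic formula of $\mathcal L_m$ that is valid on $\mathcal{PS}^X_m$ is provable in $TKT^X_m$.*

**Theorem 3** (Decidability). *It is decidable whether a tame formula is valid on $\mathcal{PS}^X_m$.*

**Theorem 4** (Finite populations). *It is decidable whether a tame formula is valid on all members of $\mathcal{PS}^X_m$ with a finite population. If it is not, one can compute $\nu_0$ such that it has a counterexample with a population of finite size $\nu$ exactly when $\nu\ge\nu_0$.*

For $m\ge2$ and $X$ containing $pr$ or $nl$, neither problem has an elementary algorithm. This follows from Remark 2 and the propositional lower bounds (Halpern & Vardi, 1989; Halpern et al., 2004, Table 1).

## 4. The Completeness Proof

Fix $X$ and a monodic sentence $\phi$. Open formulas are handled by taking closures. We show that a consistent $\phi$ has a finite *premodel*, that a premodel yields a *quasimodel*, and that a quasimodel yields a system.

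The treatment of the first-order part follows Hodkinson et al. (2000). The layered types, and the use of their histories as local states, follow Halpern et al. (2004). We join the two by treating the quantifier as one more agent, who is synchronous, has perfect recall and does not learn. One construction then covers all eight classes.

Choose a variable $x$ that does not occur in $\phi$, and put
$$\Box_0=\forall x,\quad X_0=\{pr,nl,sync\},\qquad \Box_i=K_i^x,\quad X_i=X\quad(1\le i\le m).$$
On formulas with at most $x$ free, each $\Box_j$ is provably an S5 operator obeying the interaction axioms for $X_j$. For $j=0$ these axioms are the two halves of BF.

### 4.1 Quasimodels

Let $sub_x\phi$ consist of the formulas $\psi[y/x]$, where $\psi$ is a subformula of $\phi$ with at most $y$ free. Let $kd(\psi)$ be the nesting depth of knowledge operators in $\psi$, and put $d=2kd(\phi)+1$.

**Definition 6** (Types). *$T_0$ is the set of subsets of $sub_x\phi$. Each stands for the conjunction of its members and the negations of its non-members. For $S\subseteq T_k$ put*
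$$\nabla_jS=\bigwedge_{t\in S}\Diamond_jt\ \wedge\bigwedge_{t\in T_k\setminus S}\neg\Diamond_jt.$$
*$T_{k+1}$ consists of the tuples $(t,S_0,\dots,S_m)$ with $t\in S_j\subseteq T_k$ for all $j$. Such a tuple stands for $t\wedge\bigwedge_j\nabla_jS_j$.*

Taking first components repeatedly leads from any type to its *base* in $T_0$.

**Definition 7** (States and views). *For $k<d$ and $0\le j\le m$, a view of sort $(k,j)$ is a non-empty set $S\subseteq T_k$, labelled by that sort. It is also called a $j$-view.*

*A state of sort $(k,j)$ is a pair $(t,S)$, where $S$ is a view of that sort and $t\in S$. It stands for $t\wedge\nabla_jS$. Its level is $k$, its type is $t$, and its own view is $S$.*

*A state of the root sort is a type in $T_d$. It has level $d$ and no own view.*

*A state of level $k\ge1$ with type $(t',S_0,\dots,S_m)$ has the lower view $S_l$, of sort $(k-1,l)$, for each $l$ other than the index of its own view.*

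So a state has at most one $j$-view for each $j$, and exactly one if its level is positive. Its base is the base of some member of each of its views. For a type or state $s$, we write $\psi\in s$ if $\psi$ belongs to its base.

Let $\overline\psi$ result from $\psi$ by replacing each maximal modal subformula $\chi$ by a *surrogate* atom. This is $P_{\chi[y/x]}(y)$ if $y$ is free in $\chi$, and $P_\chi$ if $\chi$ is a sentence. An element $a$ of a classical structure $\mathfrak A$ determines the base $\{\psi\in sub_x\phi:\mathfrak A\models\overline\psi[a]\}$. We say that $\mathfrak A$ *realises* a view $S$ if the bases of its elements are exactly the bases of the members of $S$.

A state $s$ is *admissible* if:

- **(A1)** its $0$-view, if it has one, is realised by some structure;
- **(A2)** if it has an $i$-view $S$ with $i\ge1$, and $K_i^x\psi\in sub_x\phi$, then $K_i^x\psi\in s$ iff $\psi\in t$ for all $t\in S$.

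**Definition 8** (Threads). *A thread is an infinite sequence $w$ of admissible states of one sort such that, for formulas in $sub_x\phi$:*

- *$\bigcirc\psi\in w(n)$ iff $\psi\in w(n+1)$;*
- *$\psi\,\mathcal U\chi\in w(n)$ iff some $n'\ge n$ has $\chi\in w(n')$ and $\psi\in w(k)$ for $n\le k<n'$.*

Taking $j$-views position by position gives the *$j$-view sequence* of a sequence of states. For finite or infinite view sequences, $v\equiv_jv'$ means $v=v'$ if $sync\in X_j$. Otherwise it means that $v$ and $v'$ agree after every maximal block of equal letters is collapsed to one letter.

**Definition 9** (Witnesses). *Let $v$ be an infinite sequence of views of sort $(k,j)$. A demand of $v$ is a pair $(n,t)$ with $t\in v(n)$. A thread $w'$ of sort $(k,j)$, with own view sequence $v'$, witnesses this demand if there is $n'$ such that $w'(n')=(t,v(n))$ and:*

- *$v[0,n]\equiv_jv'[0,n']$ if $pr\in X_j$, and $n'=0$ otherwise;*
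- *$v[n,\infty)\equiv_jv'[n',\infty)$ if $nl\in X_j$.*

For $j=0$ the two conditions say that $v'=v$ and $n'=n$.

**Definition 10** (Quasimodels). *A quasimodel for $\phi$ is a set $W$ of threads with two properties. Some root thread in $W$ has a state containing $\phi$. Every demand of every view sequence of a member of $W$ has a witness in $W$.*

*It is $N$-bounded if all its $0$-views are realised by finite structures and, for each of its $0$-view sequences, at most $N$ members of $W$ suffice to witness all the demands.*

**Lemma 1.** *(a) The sentence $\phi$ is satisfiable in $\mathcal{PS}^X_m$ iff it has a quasimodel. In that case it is satisfiable with a countably infinite population.*

*(b) It is satisfiable in $\mathcal{PS}^X_m$ with a finite population iff it has an $N$-bounded quasimodel for some $N$.*

**Proof.** Suppose that a system satisfies $\phi$. At each point, exactly one state of each sort is true of a given $a\in D$. These states are admissible, and along a run $r$ they form one thread of each sort for the pair $(r,a)$. Let $W$ contain all these threads, and also their suffixes if $pr\notin X$.

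For $i\ge1$, the $i$-views of $a$ are constant on $\sim_{i,a}$-classes. If $t$ belongs to such a view at $(r,n)$, then $a$ has type $t$ at some $(r',n')\sim_{i,a}(r,n)$. By the facts following Definition 3, the thread of $(r',a)$ is a witness. When $pr\notin X$ we take its suffix from $n'$.

The demands of a $0$-view sequence of $(r,a)$ are witnessed by the threads of the pairs $(r,b)$, for $b\in D$, started at the same time. So $W$ is a quasimodel, and it is $|D|$-bounded if $D$ is finite.

Conversely, let $W$ be a quasimodel. In case (a) put $\kappa=|D|=\aleph_0$. In case (b) let $\kappa$ be finite and large enough that every $0$-view in $W$ has a realisation of size at most $\kappa$, and put $|D|=1+N\kappa$. In case (a) such realisations exist by the Löwenheim–Skolem theorem.

*The runs.* A *delayed thread* is a word $\bot^lw$ with $w\in W$, where we require $l=0$ if $pr\in X$. Its view sequences also start with $\bot^l$.

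To *create a run from* a delayed thread $w$ of level $k$ and an individual $a$, take a new run $r$ and attach $w$ to $(r,a)$. The *rank* of $r$ is $k-1$. If $w$ has a lower $0$-view sequence $v$, attach witnesses for the demands of $v$ to all the other pairs $(r,b)$, with the same delay as $w$. Do this so that each demand is witnessed by at least $\kappa$ of these pairs. The choice of $|D|$ makes this possible.

First create a run from a root thread containing $\phi$ and any individual. Then, whenever the thread of a pair $(r,a)$ has a lower view of sort $(k,i)$ with $i\ge1$, create a run $r'$ from $w'$ and $a$ for every delayed thread $w'$ of that sort. The pair $(r,a)$ and these new pairs $(r',a)$ form an *$i$-cell*. A pair whose thread has an $i$-view lies in exactly one $i$-cell.

*The relations.* Put $(r,n)\sim_{i,a}(r',n')$ if the points are equal, or if $(r,a)$ and $(r',a)$ lie in the same $i$-cell and their $i$-view sequences $v,v'$ satisfy all of the following:

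- $v(n)=v'(n')$;
- $n=n'$, if $sync\in X$;
- $v[0,n]\equiv_iv'[0,n']$, if $pr\in X$;
- $v[n,\infty)\equiv_iv'[n',\infty)$, if $nl\in X$.

This is an equivalence relation. It clearly has the properties in $X$ in the synchronous case, and also outside the cells, where it is the identity.

For asynchronous perfect recall, let $(r,n)\sim_{i,a}(r',n')$ with $n>0$. If $v(n-1)=v(n)$, then $(r,n-1)\sim_{i,a}(r,n)$. Otherwise the last $k<n'$ with $v'(k)\ne v'(n')$ satisfies Definition 3. No learning is checked in the same way, using the first change of view after $n'$.

*The interpretation.* Call a point *live* if its run has rank at least $0$ and its time is past the delay. At a live point $(r,n)$, choose a structure $\mathfrak A_{r,n}$ of size at most $\kappa$ that realises the $0$-view. Each base in this view is held by at least $\kappa$ individuals, and no other base is held. So there is a surjection $\pi_{r,n}:D\to\mathfrak A_{r,n}$ that preserves bases. Interpret the predicates by pulling back along $\pi_{r,n}$. At other points interpret them arbitrarily.

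We claim that, for each subformula $\psi$ of $\phi$ and each live point on a run of rank at least $2kd(\psi)$,
$$(r,n)\models^\sigma\psi\quad\text{iff}\quad\mathfrak A_{r,n}\models^{\pi_{r,n}\circ\sigma}\overline\psi .$$
If at most $y$ is free in $\psi$, the right side says that $\psi[y/x]$ belongs to the thread of $(r,\sigma(y))$ at time $n$.

We argue by induction on $\psi$. Atoms and connectives are immediate. Quantifiers use surjectivity, and temporal operators use Definition 8.

Let $\psi=K_i^y\chi$ and $a=\sigma(y)$, and let $r$ have rank $\rho\ge2kd(\psi)$. The thread of $(r,a)$ has level at least $\rho$, so it has an $i$-view $S$ at time $n$. All threads in its $i$-cell have level at least $\rho-1$. Their runs therefore have rank at least $\rho-2\ge2kd(\chi)$. Every point equivalent to $(r,n)$ has view $S$, so it is live, and the base of $a$ there is the base of a member of $S$. Conversely, every $t\in S$ is the type of $a$ at an equivalent point: take a witness, delayed by $n$ if $pr\notin X$. The induction hypothesis and (A2) now give the claim.

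The first run has rank $2kd(\phi)$, so $\phi$ holds at one of its points. □

### 4.2 Premodels

Let $\mathcal G$ be a set of admissible states, with a relation $\to$ between states of the same sort. A *path* is a non-empty finite $\to$-sequence in $\mathcal G$.

A *chain* is a sequence $c=(s_0,\dots,s_l)$ in $\mathcal G$ such that the own view of each $s_{p+1}$ is a lower view of $s_p$, and its index $j_p$ satisfies $nl\in X_{j_p}$. Levels decrease along a chain, so there are finitely many chains.

A *continuation* of $c$ is a tuple of paths $\pi_0,\dots,\pi_l$ such that $\pi_p$ starts at $s_p$, and the $j_p$-view sequences of $\pi_p$ and $\pi_{p+1}$ are $\equiv_{j_p}$-equivalent. The end states form a chain $c'$, and continuations can be concatenated. Write $c\Rightarrow c'$ if some continuation from $c$ to $c'$ has exactly one step in its last path.

The relation $\Rightarrow$ is computable. For given $c$ and $c'$, the paths $\pi_p$ that admit suitable $\pi_0,\dots,\pi_{p-1}$ form an effectively regular language, by induction on $p$.

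**Definition 11** (Premodels). *The pair $(\mathcal G,\to)$ is a premodel for $\phi$ if the following hold.*

- **(P1)** *Some root state in $\mathcal G$ contains $\phi$. If $S$ is a view of a state in $\mathcal G$ and $t\in S$, then $(t,S)\in\mathcal G$.*
- **(P2)** *Let $s\to s'$. For formulas in $sub_x\phi$, we have $\bigcirc\psi\in s$ iff $\psi\in s'$. Also $\psi\,\mathcal U\chi\in s$ iff either $\chi\in s$, or $\psi\in s$ and $\psi\,\mathcal U\chi\in s'$.*
- **(P3)** *Let $s\to s'$ have $j$-views $S,S'$. If $nl\in X_j$, every state $(t,S)$ begins a path whose own view sequence is $\equiv_jSS'$. If $pr\in X_j$, every state $(t',S')$ ends such a path.*
- **(P4)** *Every chain has a $\Rightarrow$-successor. If its last state contains $\psi\,\mathcal U\chi$, then a chain whose last state contains $\chi$ is reachable from it in zero or more $\Rightarrow$-steps.*

**Lemma 2.** *If $\phi$ has a premodel, then it has a quasimodel.*

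**Proof.** We build a growing finite family of paths, starting with one root state that contains $\phi$. Some paths have a *parent*. If $\pi'$ has sort $(k,j)$ and parent $\pi$, then $nl\in X_j$ and $\pi$ has a lower view of that sort. For fixed positions $n,n'$ we maintain:

**(L)** The $j$-view sequence of $\pi$ from $n$ to its end is $\equiv_j$-equivalent to that of $\pi'$ from $n'$ to its end.

Hence the last states of the ancestors of a path, followed by its own last state, form a chain. We use two operations.

*Extension.* Choose a path and apply (P4) to its chain, either to make one step or to fulfil an until formula in its last state. Append the resulting continuations to the path and its ancestors. This preserves (L) among them. Restore (L) elsewhere from the top down. For each step added to a parent, (P3) supplies a matching extension of each remaining child.

*Witnessing.* Choose a path $\pi$, a $j$-view sequence $v$ of $\pi$, a position $n$, and $t\in v(n)$. If $nl\in X_j$, we require $v$ to be a lower view sequence. Start a new path at $(t,v(n))$, which lies in $\mathcal G$ by (P1). If $pr\in X_j$, prolong it backwards by applying (P3) to each step of $\pi$ before $n$. If $nl\in X_j$, prolong it forwards along the steps of $\pi$ after $n$, and make $\pi$ its parent.

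By (P2), an unfulfilled until formula persists to the last state of its path. There are countably many tasks. So we can schedule the operations to make every path infinite, fulfil every until formula and carry out every witnessing. The limits are threads, by (P2), and (L) passes to the limit.

The only demands not treated explicitly are those of an own $j$-view sequence $v'$ with $nl\in X_j$. A thread with such a sequence has a parent, with $j$-view sequence $v$. By construction, every position $p'$ has a matching position $p$ such that $v'[p',\infty)\equiv_jv[p,\infty)$ and, if $pr\in X_j$, also $v'[0,p']\equiv_jv[0,p]$. A witness for the demand $(p,t)$ of $v$ is then a witness for the demand $(p',t)$ of $v'$. □

### 4.3 The Canonical Premodel

Let $\mathcal G$ consist of the states that are consistent in $TKT^X_m$. For states of the same sort, put $s\to s'$ iff $s\wedge\bigcirc s'$ is consistent.

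By S5 reasoning, the states of each sort are provably exclusive and exhaustive. Distinct views of one sort give incompatible formulas $\nabla_jS$. Moreover,
$$\vdash\nabla_jS\leftrightarrow\Box_j\nabla_jS,\qquad\vdash\nabla_jS\to\Diamond_j(t\wedge\nabla_jS)\quad\text{for }t\in S.\tag{1}$$

For a chain $c$ define a formula $\hat c$. If $c=(s)$, let $\hat c=s$. If $c$ is a chain $b$ followed by a state $s$ of sort $(k,j)$, let $\hat c=s\wedge\Diamond_j\hat b$. This is a one-branch version of the tree formulas of Halpern et al. (2004), and the next proof adapts their Lemma 5.12.

**Lemma 3.** *Let $c$ be a chain, and let $\alpha,\beta$ be monodic formulas with at most $x$ free.*

*(i) The formula $\hat c$ is consistent.*

*(ii) $\vdash\hat c\to\bigcirc\bigvee\{\hat c':c\Rightarrow c'\}$.*

*(iii) If $\hat c\wedge(\alpha\,\mathcal U\beta)$ is consistent, there is a sequence $c=c_0\Rightarrow\dots\Rightarrow c_l$ such that $\hat c_p\wedge\alpha$ is consistent for $p<l$, and $\hat c_l\wedge\beta$ is consistent.*

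**Proof.** First, (ii) for all chains of a given length implies (iii) for that length. Let $Z$ be the least set that contains $c$ and all successors of those of its members that are consistent with $\alpha$. If (iii) fails, no member of $Z$ is consistent with $\beta$. Put
$$\theta=(\alpha\,\mathcal U\beta)\wedge\bigvee_{c'\in Z}\hat c'.$$
By T2 and (ii), $\vdash\theta\to\neg\beta\wedge\bigcirc\theta$. Then T3 gives $\vdash\neg\theta$, contrary to the hypothesis of (iii).

We prove (i) and (ii) by induction on length. For single states they follow from the definitions and exhaustiveness. Let $c=(b,s)$, where $s$ has own $j$-view $S$. We drop the subscript $j$.

By (1), $\vdash\hat b\to\Diamond s$. So $\hat b\wedge\Diamond s$ is consistent. By the symmetry axiom of S5, so is $s\wedge\Diamond\hat b$. This proves (i).

For (ii), fix $s'$ with $s\to s'$ and let $S'$ be its own view. Put $\eta=\bigvee\{\hat b':c\Rightarrow(b',s')\}$. It suffices to show that $\vdash\hat c\wedge\bigcirc s'\to\bigcirc\Diamond\eta$.

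Suppose that $sync\in X_j$. The induction hypothesis and the dual of NLS give
$$\vdash\Diamond\hat b\to\bigcirc\Diamond\bigvee\{\hat b':b\Rightarrow b'\}.$$
If the last state of such a $b'$ has $j$-view $S'$, then $c\Rightarrow(b',s')$. Otherwise $s'\wedge\Diamond\hat b'$ is inconsistent, by (1). The implication follows.

Suppose that $sync\notin X_j$, and put $\xi=\nabla S'\wedge\Box\neg\eta$. If the implication is unprovable, then $\hat c\wedge\bigcirc\xi$ is consistent. So is $\Diamond\hat b\wedge(\nabla S\,\mathcal U\,\xi)$. Both $\nabla S$ and $\xi$ are provably equivalent to their boxes. By NL, $\hat b\wedge(\nabla S\,\mathcal U\,\xi)$ is therefore consistent.

Apply (iii) to $b$. We obtain a continuation from $b$ to a chain $b'$ consistent with $\xi$, whose last path has $j$-view sequence $S^lS'$. This sequence begins with $S$, even if $l=0$, so it is $\equiv_jSS'$. Hence $c\Rightarrow(b',s')$, and $\hat b'$ implies $\eta$. But $\xi$ implies $\neg\eta$, a contradiction. □

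**Lemma 4.** *If $\phi$ is consistent, then $(\mathcal G,\to)$ is a premodel for $\phi$.*

**Proof.** We first check admissibility. Suppose that a consistent state has $0$-view $S$, with set of bases $S^\circ$. Then the sentence
$$\bigwedge_{t\in S^\circ}\exists x\,\overline t\ \wedge\ \forall x\bigvee_{t\in S^\circ}\overline t\tag{2}$$
is classically consistent. Indeed, substituting modal formulas for their surrogates turns a classical refutation of (2) into a monodic refutation of $\nabla_0S$. Gödel's completeness theorem gives (A1). Condition (A2) holds because $\nabla_iS$ implies $\Box_i\bigvee S$ and each $\Diamond_it$ with $t\in S$.

Condition (P1) follows from exhaustiveness and (1). Condition (P2) follows from T1 and T2, and (P4) from Lemma 3.

For (P3), note that $\nabla S\wedge\bigcirc\nabla S'$ is consistent. Let $z=(t,S)$ and $z'=(t',S')$. In each of the following cases we combine the axiom named with (1).

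- NLS shows that $z\wedge\bigcirc\nabla S'$ is consistent. So $z$ has a successor with own view $S'$.
- PRS, in the form $\bigcirc\Diamond z'\to\Diamond\bigcirc z'$, shows that $\nabla S\wedge\bigcirc z'$ is consistent. So $z'$ has a predecessor with own view $S$.
- NL shows that $z\wedge(\nabla S\,\mathcal U\,\nabla S')$ is consistent. Lemma 3(iii) gives a path from $z$ with own view sequence $S^lS'$.
- PR, with $\chi=\neg z'$, shows that $\nabla S\wedge\big(\nabla S\,\mathcal U(\nabla S'\,\mathcal U\,z')\big)$ is consistent. Choose a state of the sort of $z'$ that is consistent with this formula. Two applications of Lemma 3(iii) give a path from it to $z'$ with own view sequence $S^l(S')^{l'+1}$.

In the last two cases the view sequence begins with $S$, so it is $\equiv_jSS'$. □

**Proof of Theorems 2 and 3.** A consistent sentence is satisfiable, by Lemmas 4, 2 and 1. This proves Theorem 2.

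Together with soundness, the same lemmas show that $\phi$ is satisfiable iff it has a premodel. There are finitely many candidate premodels. Every condition on them is decidable, provided satisfiability of the sentences (2) is. For tame $\phi$ these sentences are monadic or can be written with two variables. Both classical fragments are decidable and have the finite model property (see Mortimer, 1975, for two variables). This proves Theorem 3. □

## 5. Dealing with Finite Populations

By Lemma 1(b), we must decide whether $\phi$ has an $N$-bounded quasimodel for some $N$. We assign to each thread the least $N$ needed to support it. We then show, level by level, that an automaton with counters computes this function up to boundedness.

### 5.1 Regular Cost Functions

For functions $f,g$ with values in $\mathbb N\cup\{\infty\}$, write $f\approx g$ if they are bounded on the same sets. Equivalently, for each $N$ there is $N'$ such that $f\le N$ implies $g\le N'$, and conversely. All constructions below respect $\approx$.

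A *B-automaton* is a finite nondeterministic automaton with finitely many counters. Each transition increments, resets or leaves unchanged each counter. The *value* of a path is the supremum of its counter values, with all counters starting at zero. A run on a finite word is accepting if it ends in a final state. A run on an infinite word is accepting if it takes designated accepting transitions infinitely often. The automaton assigns to a word the least value of an accepting run, or $\infty$ if there is none.

A function on finite words is *definable* if it gives the least $N$ that satisfies some monadic second-order sentence, in which atoms $|Z|\le N$ may occur positively. The statement that a given path has value at most $N$ is expressible in this way. It says that, for each counter, every set of increments with no reset between them has size at most $N$.

We use one theorem from the theory of cost functions (Colcombet, 2009, 2013; for history-determinisation see also Colcombet & Fijalkow, 2016).

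**Fact.** *From a definable function $H$ on finite words one can compute a B-automaton $\mathcal H$ whose function is $\approx H$ and which is history-deterministic. That is, for each $N$ there are $N'$ and a rule for choosing each transition from the input read so far, such that the chosen run on every word $y$ with $H(y)\le N$ is accepting and has value at most $N'$.*

Call a function on infinite words *regular* if it is $\approx$ to the function of a B-automaton. Every claim of regularity below includes the construction of that automaton. Positions and sets of positions are encoded in the alphabet.

An $\omega$-regular language gives a regular function, with value $0$ inside it and $\infty$ outside. The usual product, union and projection constructions show that regular functions are closed under maximum, minimum, composition with letter-to-letter maps, and minimisation over an extra component of the input.

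It is decidable whether a regular function takes a finite value. This happens iff its automaton has a reachable closed walk that contains an accepting transition and resets every counter it increments.

**Lemma 5.** *If $H$ is definable, then the function sending an infinite word to the supremum of $H$ over its non-empty prefixes is regular.*

**Proof.** Keep only the transitions of $\mathcal H$ that enter final states, and make them all accepting. A run of value at most $N$ gives accepting runs of value at most $N$ on all non-empty prefixes. Conversely, if $H\le N$ on these prefixes, history-determinism gives one infinite run of value at most $N'$. □

**Lemma 6.** *If $g(u,p)$ is a regular function of a word $u$ and a position $p$, then $\sup_pg(u,p)$ is regular.*

**Proof.** Assume that $g$ is exactly the function of an automaton. Say that a finite or infinite run on $(u,p)$ *respects* $E\subseteq\mathbb N$ if it takes an accepting transition in every interval $(e,e']$ that it covers, where $e<e'$ are consecutive in $E$ and $e\ge p$.

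Given one accepting run for each $p$, some infinite $E$ is respected by all of them. Indeed, after choosing $e$, choose $e'$ so large that the finitely many runs with $p\le e$ all accept within $(e,e']$.

Hence $\sup_pg(u,p)\le N$ iff there is an infinite $E$ such that, in every finite prefix, each position $p$ has a run on that prefix which respects $E$ and has value at most $N$. The converse direction uses König's lemma. The condition on prefixes is definable. Apply Lemma 5 and minimise over infinite $E$. □

The next lemma bounds the number of words and their values at the same time.

**Lemma 7** (Covering). *Let $f$ be regular on $A^\omega$, let $\lambda:A\to A'$, and let $A_0\subseteq A$. For $v\in(A')^\omega$ and $Z\subseteq\mathbb N$, let $cov(v,Z)$ be the least $N$ for which there is a family of at most $N$ words $w$ such that:*

- *each of them has $\lambda(w)=v$ and $f(w)\le N$;*
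- *for each $n\in Z$, one of them has $w(n)\in A_0$.*

*Then $cov$ is regular.*

**Proof.** Assume that $f$ is exactly the function of $\mathcal A$. Let $\mathcal A'$ also read a set $E$ of positions and keep one extra bit. The bit is set by accepting transitions. At each position in $E$ it must be set, and it is then cleared. For infinite $E$, every infinite run of $\mathcal A'$ gives an accepting run of $\mathcal A$. Conversely, finitely many accepting runs of $\mathcal A$ lift to runs of $\mathcal A'$ for a common infinite $E$.

All paths below are paths of $\mathcal A'$ that read $E$ together with letters projecting to $v$. Let $\tau$ assign to each $n\in Z$ a transition whose letter lies in $A_0$. For $n<n'$ in $Z$, write $n\prec_Nn'$ if some path over the positions $n+1,\dots,n'$

- starts in the target state of $\tau(n)$ and ends with $\tau(n')$,
- has value at most $N$, and
- resets every counter that it increments.

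Let $cov'(v,Z)$ be the least $N$ for which there are $\tau$ and an infinite $E$ such that every finite prefix satisfies:

1. for each $n\in Z$ in the prefix, some run on the prefix of value at most $N$ takes $\tau(n)$ at position $n$;
2. every subset of $Z$ in the prefix has at most $N$ elements or contains a $\prec_N$-related pair.

The bound occurs only positively. So $cov'$ is regular, by Lemma 5. We show that $cov\approx cov'$.

Suppose that $cov(v,Z)\le N$, and let $\mathcal A$ have $c$ counters. Choose at most $N$ covering runs of value at most $N$, with a common $E$. Assign each $n\in Z$ to a run that covers it, and let $\tau(n)$ be the transition of that run at $n$. Colour $n$ by the run and its counter values just after position $n$.

Between two positions of the same colour, the run resets every counter it increments, since the counter values agree. So these positions are $\prec_N$-related. There are at most $N(N+1)^c$ colours, and hence $cov'(v,Z)\le N(N+1)^c$.

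Suppose that $cov'(v,Z)\le N$. By König's lemma, each $\tau(n)$ is taken at position $n$ by an infinite run of value at most $N$. The transitive closure of $\prec_N$ is a strict partial order on $Z$ with no antichain of size $N+1$. Dilworth's theorem (1950) holds for infinite orders of finite width, so $Z$ is a union of at most $N$ chains. By inserting positions, refine each non-empty chain to a sequence $n_0\prec_Nn_1\prec_N\cdots$.

For each such sequence, follow the run for $\tau(n_0)$ through position $n_0$, and then follow the connecting paths. If there is a last position, finish with the remainder of its run. This gives an infinite run that covers the chain.

A connecting path that does not reset a counter does not increment it. So at any time the increments since the last reset come from at most two of the pieces. The run therefore has value at most $2N$, and $cov(v,Z)\le2N$. □

### 5.2 The Cost of a Thread

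Let $\phi$ be tame. By the finite model property, every admissible $0$-view has a finite realisation. The threads of each sort form an effectively $\omega$-regular language.

We define a cost $f(w)$ for threads and a cost $\Phi(v)$ for view sequences, by induction on the level.

- $f(w)$ is the maximum of $\Phi$ over the lower view sequences of $w$, or $0$ if there are none. On words that are not threads, $f=\infty$.
- If $v$ has sort $(k,0)$, then $\Phi(v)$ is the least $N$ such that at most $N$ threads of cost at most $N$ witness all demands of $v$.
- If $v$ has sort $(k,i)$ with $i\ge1$, then $\Phi(v)$ is the least $N$ such that $v$ belongs to an *$N$-closed* set $V$. This means that every demand of every member of $V$ has a witness of cost at most $N$ whose own view sequence lies in $V$.

**Lemma 8.** *There is an $N$-bounded quasimodel for $\phi$ iff some root thread containing $\phi$ has cost at most $N$.*

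**Proof.** In an $N$-bounded quasimodel, all threads and view sequences have cost at most $N$. This follows by induction on the level, since the view sequences of each sort $(k,i)$ with $i\ge1$ form an $N$-closed set.

Conversely, take all threads of cost at most $N$ whose own view sequence, if any, also has cost at most $N$. The definitions of $f$ and $\Phi$ supply the required witnesses within this set. □

**Lemma 9.** *If $f$ is regular on words of sort $(k,j)$, then so is $\Phi$.*

For $j=0$, apply Lemma 7 once for each $t\in T_k$. Let $\lambda$ take own views, let $A_0$ consist of the states of type $t$, and put $Z=\{n:t\in v(n)\}$. The maximum of the resulting functions agrees with $\Phi$ up to a factor of $|T_k|$.

The case $j\ge1$ occupies the rest of this subsection and the next two. We first remove stuttering.

If $sync\in X$, put $\delta(v)=v$ and call every position *proper*. Otherwise let $\delta(v)$ shorten each finite maximal block of $v$ to one letter, and call a position proper if it begins a maximal block. A word is *reduced* if $\delta$ fixes it. Properness of a position depends only on the prefix ending there. A word is reduced iff all its prefixes are prefixes of reduced words.

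Let $g_t(u,p)$ be the least cost of a thread $w_0w_1\cdots$ with the following properties.

- Each $w_q$ is a non-empty finite sequence of states with own view $u(q)$. If $sync\in X$, it has length one.
- Some state of $w_p$ has type $t$. If $pr\notin X$, the first state of $w_p$ does.

Each $g_t$ is regular. In the synchronous case this is a projection. In the asynchronous case, take an automaton for $f$ and summarise each path that reads a possible piece $w_q$ by one transition. The summary resets a counter if the path does, and otherwise increments it if the path does. It is accepting if the path contains an accepting transition. It may be used at position $p$ only if the piece meets the condition on $t$.

There are finitely many summaries, and they are computable by reachability. Summarising a run does not increase its value. Conversely, fix one representative path for each summary, and let $L$ bound their lengths. A summarised run of value $N$ then expands to a run of value at most $L(N+2)$.

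Call a set $Y$ of reduced words *$N$-closed* if for all $u\in Y$, proper $p$ and $t\in u(p)$ there is $u'\in Y$ as in this table.

| $X\cap\{pr,nl\}$ | Relation to $u$ | Bound |
|---|---|---|
| $\{pr,nl\}$ | $u'=u$ | $g_t(u',p)\le N$ |
| $\{nl\}$ | $u'=u[p,\infty)$ | $g_t(u',0)\le N$ |
| $\emptyset$ | $u'(0)=u(p)$ | $g_t(u',0)\le N$ |
| $\{pr\}$ | $u'[0,p]=u[0,p]$ | $g_t(u',p)\le N$ |

The table restates Definition 9. In the asynchronous case, a position of $v$ is replaced by the number of its block, which is a proper position of $\delta(v)$. So $\delta(V)$ is $N$-closed whenever $V$ is, and $\delta^{-1}(Y)$ is $N$-closed whenever $Y$ is.

Let $\Psi(u)$ be the least $N$ such that $u$ lies in an $N$-closed set of reduced words. Then $\Phi=\Psi\circ\delta$. An automaton can compute $\delta$ while reading its input, by skipping repeated letters until it guesses that an infinite block has begun. It therefore remains to prove that $\Psi$ is regular.

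### 5.3 The Classes with No Learning or without Interaction

Suppose that $nl\in X$. For reduced $u$, the value $\Psi(u)$ is a supremum over proper $p$ and $t\in u(p)$. With perfect recall it is the supremum of $g_t(u,p)$, and the closed set is $\{u\}$. Without perfect recall it is the supremum of $g_t(u[p,\infty),0)$, and the closed set consists of the suffixes of $u$ at proper positions. Both functions are regular, by Lemma 6.

Suppose that neither $pr$ nor $nl$ is in $X$. Let $Z$ be the largest set of views with this property: for all $S\in Z$ and $t\in S$, some reduced $u'\in Z^\omega$ has $u'(0)=S$ and $g_t(u',0)<\infty$. We can compute $Z$ by repeatedly deleting views that fail the test.

The letters occurring in any $N$-closed set form a set with this property, so they lie in $Z$. Conversely, there are finitely many pairs $(S,t)$, so the reduced words over $Z$ form an $N$-closed set for some $N$. Thus $\Psi$ is bounded on an $\omega$-regular language and infinite outside it. Hence it is regular.

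### 5.4 The Classes $\mathcal{PS}^{pr}_m$ and $\mathcal{PS}^{pr,sync}_m$

Here a witness may branch away from $u$. The demands of the new branch need further witnesses, which must share its whole past. We describe this recursion by a game.

Let $\mathcal B$ be an automaton that reads $u$ with one position $p$ marked by a type $t$. We may assume that its function is exactly $g_t(u,p)$.

An *annotation* of $u$ gives each proper position $p$ a map $\beta_p$ from $u(p)$ to the states of $\mathcal B$. Other positions get the empty map.

For a finite word $y$ of letters $(S,\beta)$, put $H(y)=\infty$ unless $y$ is an annotated prefix of a reduced word. Otherwise let $H(y)$ be the least $N$ with this property: for each position $p$ and each $t\in\operatorname{dom}\beta_p$, the automaton $\mathcal B$ has a run of value at most $N$ that reads the views through position $p$, with mark $t$ at $p$, and ends in $\beta_p(t)$. This function is definable. Let $\mathcal H$ be its history-deterministic automaton.

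**The game.** A position is a pair $(h,q)$ of states of $\mathcal H$ and $\mathcal B$. In each round Eve chooses

- a letter $(S,\beta)$,
- a transition of $\mathcal H$ on this letter from $h$ to a final state $h'$, and
- a transition of $\mathcal B$ on the unmarked letter $S$ from $q$ to some $q'$.

Adam then either continues from $(h',q')$, or *jumps* to $(h',\beta(t))$ for some $t\in\operatorname{dom}\beta$. A jump resets the counters of $\mathcal B$.

Eve wins a play *within $N$* if the play is infinite, no counter exceeds $N$, and there are infinitely many jumps or infinitely many accepting transitions of $\mathcal B$. Let $\mathit{Win}$ consist of the positions from which, for some $N$, she has a strategy that wins within $N$.

We compute $\mathit{Win}$ by an argument that is standard for cost games (see Colcombet & Löding, 2010). Replace the bound by the weaker requirement that every counter incremented infinitely often is reset infinitely often. The game is now $\omega$-regular. So its winning region is computable, and Eve has a finite-memory winning strategy on it (Büchi & Landweber, 1969).

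This strategy keeps all counters below some constant $c$. Otherwise its finite graph would have a reachable cycle that increments a counter without resetting it, and Adam could repeat that cycle forever. Hence the winning region equals $\mathit{Win}$, and one strategy wins within $c$ from all its positions.

Let $\Psi'(u)$ be the least value of an infinite run $h_0h_1\cdots$ of $\mathcal H$ on an annotation of $u$ such that each $h_{p+1}$ is final and
$$(h_{p+1},\beta_p(t))\in\mathit{Win}\quad\text{for all }p\text{ and }t\in\operatorname{dom}\beta_p.$$
These conditions only restrict the transitions, so $\Psi'$ is regular. We show that $\Psi\approx\Psi'$.

**From $\Psi$ to $\Psi'$.** Let $u$ belong to an $N$-closed set $Y$. Consider a prefix $y$ of a member of $Y$ that ends at a proper position $p$, and let $t\in y(p)$. Fix a word $u_{y,t}\in Y$ extending $y$, and an accepting run $\rho_{y,t}$ of $\mathcal B$ on it, with mark $t$ at $p$ and value at most $N$. Annotate the last position of $y$ by sending $t$ to the state of $\rho_{y,t}$ after position $p$.

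This annotates all members of $Y$ in a way that depends only on prefixes, and $H\le N$ on every annotated prefix. History-determinism supplies runs of $\mathcal H$ through final states, of value at most $N'$, which also depend only on prefixes.

From the game position associated with $y$ and $t$, Eve plays the remaining annotated letters of $u_{y,t}$, together with this run of $\mathcal H$ and the run $\rho_{y,t}$. If Adam jumps with $t'$ after the prefix $y'$, she changes to $u_{y',t'}$ and $\rho_{y',t'}$. She wins within $\max(N,N')$. So all the required positions lie in $\mathit{Win}$, and $\Psi'(u)\le N'$.

**From $\Psi'$ to $\Psi$.** Let $\Psi'(u)\le N$, and fix an annotation and a run that show this. Consider the annotated word $u$ together with all words formed as follows. Copy it through some position $p$, and append the letters of a play from some $(h_{p+1},\beta_p(t))$ in which Eve uses her finite-memory strategy.

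Every non-empty prefix of these words has an accepting run of $\mathcal H$ of value at most $N+c$. So $H\le N_1$ on these prefixes, where $N_1$ depends only on $N$. In particular, the underlying view sequences are reduced and correctly annotated. Let $Y$ be the set of these sequences.

Take one of the annotated words, a proper position $p'$, and a type $t'$ in its view there. If $p'$ lies in the part copied from $u$, start a play from $(h_{p'+1},\beta_{p'}(t'))$. Otherwise let Adam repeat his moves up to that round and then jump with $t'$. In both cases let him make no further jump.

The resulting word $u'\in Y$ agrees with the given word through $p'$. On this prefix, marked with $t'$, the automaton $\mathcal B$ reaches $\beta_{p'}(t')$ with value at most $N_1$. Eve's play continues from that state to an accepting run, and the continuation has value at most $c$. So $g_{t'}(u',p')\le N_1+c$.

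Thus $Y$ is $(N_1+c)$-closed, and $\Psi(u)\le N_1+c$. This completes the proof of Lemma 9. □

**Proof of Theorem 4.** Let $\phi$ be the negation of the universal closure of the given formula. By Lemma 9 and induction on the level, $f$ is effectively regular on root threads. Restrict it to the threads in which $\phi$ occurs, and test whether it takes a finite value. By Lemmas 8 and 1(b), this decides whether $\phi$ is satisfiable with a finite population.

If it is, test the sizes $\nu=1,2,\dots$ in turn. For fixed $\nu$, expanding the quantifiers gives a propositional formula with $m\nu$ knowledge operators. Its satisfiability is decidable, by Remark 2 and Theorem 3. The first successful size is $\nu_0$, and Remark 1 gives all larger sizes. □

## 6. Model Checking

A *protocol* $\Pi$ consists of a monodic sentence $\Theta$ without knowledge operators, and finite sets $O_1,\dots,O_m$ of observable unary predicates. On a population $D$, its runs are all sequences of structures on $D$ that satisfy $\Theta$ at time $0$.

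We put $(r,n)\sim_{i,a}(r',n')$ iff $n=n'$ and $a$ satisfies the same predicates of $O_i$ in both runs at every time up to $n$. This is the synchronous perfect-recall semantics. The protocol *meets* a sentence $\phi$ on $D$ if $\phi$ holds at time $0$ of every run.

**Theorem 5.** *Suppose that $\Theta\wedge\phi$ is tame.*

*(a) It is decidable whether $\Pi$ meets $\phi$ on a countably infinite population.*

*(b) It is undecidable whether $\Pi$ meets $\phi$ on every finite population. This holds already for $m=1$, monadic $\Theta$ and one fixed $\phi$.*

**Proof.** (a) For formulas without knowledge operators, Section 4.1 applies with $m=0$ and $d=1$, and $sub_x\phi$ may be generated by any finite set of such formulas. The proof of Lemma 1 then shows that a root thread describes some agent in some sequence of structures on $D$ iff every demand of its $0$-view sequence has a witness. As in Hodkinson et al. (2000), this condition is expressible in monadic second-order logic. So it is effectively $\omega$-regular.

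Take an innermost subformula $K_i^x\psi$. Consider the finite $O_i$-histories that some agent has, in some run of $\Pi$, at a time when $\psi$ is false of that agent. By the previous paragraph they form an effectively regular language. Since the runs are closed under permutations of $D$, this language is the same for every agent.

Add a unary predicate for each state of a deterministic automaton for the language. Extend $\Theta$ by one-variable axioms saying that these predicates track the automaton on each agent's observations. Each run has exactly one expansion that satisfies these axioms. The formula $K_i^x\psi$ is now equivalent to the statement that $x$ is in a rejecting state.

Repeating this step eliminates all knowledge operators and preserves tameness. It remains to test the resulting $\Theta'\wedge\neg\phi'$ for satisfiability, by Theorem 3 and Lemma 1(a).

(b) A min-plus automaton has natural numbers as transition weights. It assigns to a word the least total weight of an accepting run, or $\infty$. Equality of two such functions is undecidable (Krob, 1994). Hence so is the pointwise inequality $\mathcal A\le\mathcal B$. By prefixing a new letter of weight one, we may assume that all accepted words are non-empty and have positive value.

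Let $\Theta$ use nullary predicates to describe a finite path from an initial state of $\mathcal A$ or $\mathcal B$, with one transition per time step, followed by blanks forever. Every agent observes exactly the current letter or blank.

A transition of weight $c$ requires $\exists xQ_l(x)$ for $1\le l\le c$. The sentence $\Theta$ also says that the $Q_l$ are pairwise disjoint, and that each agent satisfies their disjunction at most once. With $\nu$ agents, the paths that occur are therefore exactly those of weight at most $\nu$.

Let the nullary predicates $p_{\mathcal A}$ and $p_{\mathcal B}$ hold exactly when the current transition enters a final state of the respective automaton. Immediately after a word $w$ has been read, $\bar K^xp_{\mathcal A}$ holds iff $\mathcal A(w)\le\nu$, and likewise for $\mathcal B$. At blanks both formulas are false. So
$$\phi=G\,\forall x\big(\bar K^xp_{\mathcal B}\to\bar K^xp_{\mathcal A}\big)$$
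is met with $\nu$ agents iff $\mathcal B(w)\le\nu$ implies $\mathcal A(w)\le\nu$ for every $w$. This holds for all $\nu\ge1$ iff $\mathcal A\le\mathcal B$. □

## 7. Conclusions and Further Work

When the individuals of a monodic friendly model are read as agents, the propositional theory of knowledge and time lifts to the monodic language. The interaction axioms remain complete for every combination of perfect recall, no learning and synchronicity. In the monadic and two-variable fragments one can decide what holds for arbitrary populations and what holds for all finite ones. Theorem 5(b) marks a limit: in the system generated by a protocol, knowledge can express that the population is too small for some behaviour, and this makes verification for all sizes undecidable.

We have not axiomatised the validities over finite populations or determined the growth of the bound $\nu_0$. We have also not treated constants, equality, unique initial states, common knowledge or branching time. It would be useful to identify classes of protocols for which verification over all finite populations reduces to a boundedness problem like that of Section 5.
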